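\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Domain Decomposition Methods for Planar Elliptic Problems with High Contrast Coefficients: An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Na and Xu showed that the Dirichlet-Neumann and Robin-Robin algorithms for planar diffusion problems profit from a large jump in the coefficient. We give a short, self-contained proof. Consider conforming P1 elements on a quasi-uniform mesh of size $h$ and a red-black partition into shape-regular polygons of size $H$, with coefficient $\nu_R$ on the red subdomains and $\nu_B\ge\nu_R$ on the black ones. With Robin parameters in the range used by Na and Xu, both condition numbers are at most $1+C\epsilon(1+\log(H/h))^2$, where $\epsilon=\nu_R/\nu_B$. For the Robin-Robin algorithm this sharpens their bound. The proof rests on one explicit formula, which reflects a function into a subdomain across each side and averages the reflections with inverse distance weights. It needs no fractional Sobolev norm, discrete Sobolev inequality, coarse interpolant or Sobolev extension theorem. We also recover the convergence rate $O(\epsilon)$ for two polygons that meet along an arc.

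\medskip
\noindent{\bf Keywords:} Domain decomposition,\ \ High contrast coefficients,\ \ Red-black partition,\ \ Inverse distance weights.

\section{Introduction}

Diffusion problems with strongly discontinuous coefficients are commonly solved by nonoverlapping domain decomposition, and much of the theory aims at bounds that do not depend on the jumps; see \cite{TW}. Some algorithms even improve as the jumps grow. For instance, Gander and Dubois \cite{GD} find this by Fourier analysis for optimized Schwarz methods with two subdomains. Liu and Xu \cite{LX} analyze a Robin-Robin (R-R) preconditioner on red-black partitions, a setting in which the Dirichlet-Neumann (D-N) preconditioner goes back to \cite{DPW,W88}. Na and Xu \cite{NX} treat both algorithms for a coefficient with two values whose ratio $\epsilon$ is small. For two subdomains they obtain the rate $O(\epsilon)$. Their main result \cite[Theorems 4.1 and 4.2]{NX} concerns a red-black partition with subdomain size $H$ and mesh size $h$, and reads
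\begin{equation}\label{NX}
\kappa_{DN}\le 1+C\epsilon L^2,\qquad \kappa_{RR}\le C(1+\epsilon L^2),\qquad L:=1+\log\frac Hh,
\end{equation}
for suitable Robin parameters. Recently Liang, Ma, Wu and Xu \cite{LMWX} have obtained the first bound for arbitrary colourings of a square grid by adding a new coarse space.

The difficulty in \eqref{NX} is to bound the energy of a discrete harmonic function on a subdomain by $CL^2$ times its energy on the neighbours. In \cite{NX} this is deduced from two lemmas of Widlund \cite{W88}. Written out in full, that route subtracts a coarse interpolant, controls it by a discrete Sobolev inequality, splits the remainder into edge functions, estimates these in $H^{1/2}_{00}$, and passes between edges and subdomains by trace and finite element extension theorems. These tools are developed in \cite{BPS,W88,TW}; see also the detailed planar account \cite{LBVM}. The analysis in \cite{LMWX} likewise works with fractional norms and with trace and extension properties. The theory for irregular subdomains \cite{DKW,KRW}, which covers rougher shapes than we do, uses edge cutoff functions in place of fractional norms. It still needs the discrete Sobolev inequality and, to cross an edge, an extension theorem.

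In this paper we replace that chain by a single comparison function. We reflect the given function into the subdomain across each side and average the reflections with inverse distance weights. The gradient of the average is controlled by the gradients of the reflections and by the differences of consecutive reflections. Each such difference vanishes at a vertex, so we integrate it along rays from that vertex. The logarithm then enters once, through
\[
\int_0^1\min\Big\{\frac1t,\frac Hh\Big\}\,dt=L .
\]
The D-N bound follows at once. For the R-R algorithm we estimate the difference between the operator and its preconditioner, which is a function of a single Schur complement. This removes the spectral estimates that \cite{NX} takes from \cite{LX}, and it gives the sharper bound $\kappa_{RR}\le1+C\epsilon L^2$. Our setting is that of \cite{NX}: two dimensions, conforming P1 elements, a quasi-uniform mesh and polygonal subdomains. Shape regularity of the subdomains, which is implicit there, is spelled out in section 4.

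The devices we combine are classical. Inverse distance weights are due to Shepard \cite{Sh}, and Rvachev, Sheiko, Shapiro and Tsukanov \cite{RSST} use them to interpolate functions given on curves. Near a vertex they behave like the cutoff functions of \cite{TW,DKW,KRW}. Extension by reflection is standard, and the integration along rays is the usual proof of Hardy's inequality by dilation and Minkowski's inequality (cf.\ \cite{HLP}), cut off at the mesh scale. Our contribution is to show that these devices suffice.

Section 2 sets up the problem and the two algorithms. Section 3 contains a lemma on reflected finite element functions and applies it to two subdomains. Section 4 proves the bounds for many subdomains.

\section{Model problem and domain decomposition algorithms}

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain, divided into nonoverlapping polygonal subdomains, each coloured red or black. Let $\Omega_R,\Omega_B$ be the unions of the subdomains of each colour and $\Gamma=\partial\Omega_R\cap\partial\Omega_B$. The model problem is
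\[
-\nabla\cdot(\nu\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $\nu$ equals a constant $\nu_i>0$ on $\Omega_i$, $i=R,B$, and $\epsilon:=\nu_R/\nu_B\le1$.

Let $\mathcal T_h$ be a shape-regular, quasi-uniform triangulation that resolves the subdomains, $h$ its largest element diameter, and $W\subset H^1_0(\Omega)$ the P1 space. Elements are closed triangles. We write $\|\cdot\|_{0,D}$ for the $L^2(D)$ norm, $|u|_{1,D}=\|\nabla u\|_{0,D}$, and $|A|$ for the area of $A$. Constants $c,C>0$ may depend on $\Omega$ and on the regularity of the mesh and the subdomains, but not on $h$, $H$, $\nu_R$, $\nu_B$ or the number of subdomains. If $w$ is continuous on an element $T$ and locally Lipschitz inside it, its nodal interpolant satisfies
\begin{equation}\label{interp}
|\nabla I_hw|\le C\|\nabla w\|_{L^\infty(T)}\quad\text{on }T,
\end{equation}
because the derivatives of $I_hw$ along the edges of $T$ are difference quotients of $w$.

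Equip $V_\Gamma=W|_\Gamma$ with the $L^2(\Gamma)$ inner product $\langle\cdot,\cdot\rangle$. The discrete harmonic extension $\mathcal Hg\in W$ of $g\in V_\Gamma$ is the function with trace $g$ that has the least Dirichlet integral on every subdomain. The Schur complements are the symmetric operators given by
\[
\langle S_ig,g\rangle=\nu_i|\mathcal Hg|_{1,\Omega_i}^2\quad(i=R,B),\qquad S=S_R+S_B .
\]
The operator $S$ is positive definite, and we shall see that $S_R$ and $S_B$ are too in the settings below. Inequalities between symmetric operators are meant in the sense of quadratic forms.

The extension of $g$ by zero nodal values has Dirichlet integral at most $C\sum_xg(x)^2\le Ch^{-1}\langle g,g\rangle$, where $x$ runs over the nodes of $\Gamma$. We may therefore fix a constant $C_1$ with
\begin{equation}\label{top}
S_i<C_1\nu_ih^{-1}I,\qquad i=R,B.
\end{equation}

By linearity it is enough to describe how the algorithms act on an interface error $g$, that is, for $f=0$. Both have a relaxation parameter $\theta$.

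\begin{algorithm}[Dirichlet-Neumann \cite{TW}]
Solve the Dirichlet problem on $\Omega_R$ with data $g$. Then solve the Neumann problem on $\Omega_B$ with data $-S_Rg$, and call the trace of its solution $g'$. Replace $g$ by $(1-\theta)g+\theta g'$.
\end{algorithm}

\begin{algorithm}[Robin-Robin \cite{CXZ}]
Let $\gamma_R,\gamma_B>0$. Solve the Robin problem $(\gamma_RI+S_R)v_R=g$ and put $g_B=(\gamma_R+\gamma_B)v_R-g$. Then solve $(\gamma_BI+S_B)v_B=g_B$ and put $g'=(\gamma_R+\gamma_B)v_B-g_B$. Replace $g$ by $(1-\theta)g+\theta g'$.
\end{algorithm}

Substitution gives the error operators $I-\theta S_B^{-1}S$ and $I-\theta P_{RR}^{-1}G$, where
\begin{equation}\label{PG}
P_{RR}=(\gamma_BI+S_B)(\gamma_RI-S_B)^{-1},\qquad
G=P_{RR}+(S_R-\gamma_BI)(\gamma_RI+S_R)^{-1}.
\end{equation}
These are the operators of \cite{NX}.

\begin{lemma}\label{robin}
If $\gamma_R\ge C_1\nu_Bh^{-1}$, then
\begin{equation}\label{scalar}
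\gamma_RP_{RR}\ge\gamma_BI+S_B,\qquad
\tfrac12S_R-\gamma_BI\le\gamma_R(G-P_{RR})\le S_R .
\end{equation}
\end{lemma}

\begin{proof}
The first statement involves only $S_B$ and the second only $S_R$, so both can be checked on eigenvalues $s$. By \eqref{top}, $0\le s<\gamma_R$. Hence $\gamma_R/(\gamma_R-s)\ge1$ and $\frac12\le\gamma_R/(\gamma_R+s)\le1$, which gives \eqref{scalar}.
\end{proof}

\section{Convergence rates in the case of two subdomains}

We begin with a lemma that is used in this section and the next. It bounds the slope of a reflected finite element function on discs of radius $h$.

\begin{lemma}\label{reflect}
Let $Q$ be a closed polygon and $\omega$ a union of elements. Suppose that $\Phi:Q\to\omega$ satisfies
\begin{equation}\label{map}
|\Phi(x)-\Phi(y)|\le C_0|x-y|,\qquad|\Phi^{-1}(A)|\le C_0|A|
\end{equation}
for all $x,y\in Q$ and all Borel sets $A$. For every $u\in W$ there is a function $m\ge0$ on $Q$ such that, for each $x\in Q$, the function $u\circ\Phi$ is $m(x)$-Lipschitz on every segment in $\{y\in Q:|y-x|\le h\}$, and
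\begin{equation}\label{m}
\|m\|_{0,Q}\le C|u|_{1,\omega},\qquad\sup_Qm\le Ch^{-1}|u|_{1,\omega}.
\end{equation}
Here $C$ depends only on $C_0$ and the regularity of the mesh.
\end{lemma}

\begin{proof}
For an element $T\subset\omega$, let $p_T$ be the value of $|\nabla u|$ on $T$ and $A_T=\{x\in Q:\dist(\Phi(x),T)\le C_0h\}$. Put $m=C_0\max_Tp_T\mathbf 1_{A_T}$. A segment as in the statement is mapped to a path at most $C_0$ times as long, which stays in elements $T$ with $x\in A_T$. This gives the Lipschitz bound. Both estimates in \eqref{m} follow from
\[
m^2\le C_0^2\sum_Tp_T^2\mathbf 1_{A_T},\qquad|A_T|\le Ch^2,\qquad h^2\sum_Tp_T^2\le C|u|_{1,\omega}^2.\qedhere
\]
\end{proof}

For the rest of this section, $\Omega_R$ and $\Omega_B$ are two fixed simple polygons and $\Gamma$ is an arc with its ends on $\partial\Omega$. The $L^2$ trace inequality and Friedrichs' inequality on $\Omega_i$ give a constant $c_0>0$ with $S_i\ge c_0\nu_iI$, $i=R,B$.

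\begin{theorem}\label{two}
Let $\gamma_R\ge C_1\nu_Bh^{-1}$ and $0<\gamma_B\le c_0\nu_R$. There is a constant $\mu$, independent of $h$, the coefficients and the Robin parameters, such that for $\theta=2/(2+\mu\epsilon)$ the error operators of the D-N and R-R algorithms have spectral radius at most $\mu\epsilon/(2+\mu\epsilon)$.
\end{theorem}

\begin{proof}
A piecewise affine homeomorphism between the boundaries of two simple polygons extends to one between the polygons (the polygonal Schoenflies theorem, see \cite{Mo}). So there is a piecewise affine homeomorphism $\Phi:\overline\Omega_R\to\overline\Omega_B$ that fixes $\Gamma$ pointwise, and it satisfies \eqref{map}. Let $u=\mathcal Hg$. Both $u\circ\Phi$ and $u$ equal $g$ on $\Gamma$ and vanish on the rest of $\partial\Omega_R$. By the minimality of $u$, \eqref{interp} and Lemma \ref{reflect},
\[
|u|_{1,\Omega_R}\le|I_h(u\circ\Phi)|_{1,\Omega_R}\le C\|m\|_{0,\Omega_R}\le C|u|_{1,\Omega_B}.
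\]
Thus $S_R\le\mu\epsilon S_B$ for a constant $\mu$, and $S_B\le S\le(1+\mu\epsilon)S_B$. Since $S_R\ge\gamma_BI$, \eqref{PG} and \eqref{scalar} give
\[
0\le G-P_{RR}\le\gamma_R^{-1}S_R\le\mu\epsilon\gamma_R^{-1}S_B\le\mu\epsilon P_{RR}.
\]
The spectra of $S_B^{-1}S$ and $P_{RR}^{-1}G$ therefore lie in $[1,1+\mu\epsilon]$, and the claim follows.
\end{proof}

\begin{remark}
This is the rate $O(\epsilon)$ of \cite[Theorems 3.3, 3.5 and 3.6]{NX}. If the subdomains and their meshes are mirror images, one can take $\mu=1$. That $\Gamma$ is a single arc was used only to give a direct proof of the classical inequality $S_R\le\mu\epsilon S_B$. The rest of the argument applies whenever this inequality and $S_R\ge c_0\nu_RI$ hold.
\end{remark}

\section{The case of many subdomains}

\subsection{Preconditioned systems}

Now let the subdomains be simple polygons, not necessarily convex, and let $H$ be their largest diameter. The partition is red-black: each side of a subdomain either lies on $\partial\Omega$ or is also a side of a subdomain of the other colour. It is shape regular: for a fixed $\sigma\in(0,1)$ and in every subdomain, the sides have length at least $\sigma H$, disjoint sides are at least $\sigma H$ apart, and the angles lie in $[\sigma,2\pi-\sigma]$.

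We use three consequences. A subdomain has at most $C$ sides, since its vertices are at least $\sigma H$ apart. The isosceles triangle with base angles $\sigma/2$ erected inward on a side lies in the closed subdomain. Finally, if two sides $E,E'$ of a subdomain meet at a vertex $z$, the angle condition gives
\begin{equation}\label{angle}
\dist(y,E)+\dist(y,E')\ge c|y-z|\qquad\text{for all }y.
\end{equation}

The cross points are the subdomain vertices in the interior of $\Omega$. Let $V_\Delta$ be the space of nodal values at the other nodes of $\Gamma\setminus\partial\Omega$. Eliminating the cross points gives the operator $\widetilde S$ on $V_\Delta$,
\begin{equation}\label{tilde}
\langle\widetilde Su_\Delta,u_\Delta\rangle=\min\{\langle Sg,g\rangle:\ g\in V_\Gamma\text{ has the values }u_\Delta\text{ at these nodes}\}.
\end{equation}
The operators $\widetilde S_R,\widetilde S_B$ are obtained from $S_R,S_B$ in the same way. As in \cite{NX}, the D-N method preconditions $\widetilde S$ by $P_{DN}=\widetilde S_B$, and the R-R method preconditions $G$ by $P_{RR}$. The condition number $\kappa$ is the ratio of the extreme eigenvalues. Recall that $L=1+\log(H/h)$.

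\subsection{Condition number estimates}

Both theorems below rest on the following lemma.

\begin{lemma}\label{key}
Let $D$ be a subdomain and $\omega$ the union of the closed subdomains that share a side with $D$, other than $D$ itself. Then every $u=\mathcal Hg$ satisfies
\[
|u|_{1,D}\le CL\,|u|_{1,\omega}.
\]
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_n$ be the sides of $D$ in cyclic order, with indices modulo $n$. Let $z_j$ be the common vertex of $E_j$ and $E_{j+1}$, and $Q$ the closed convex hull of $D$.

\medskip\noindent\textbf{Step 1: reflect.}
For each side $E_k\not\subset\partial\Omega$ we choose a map $\Phi_k:Q\to\omega$ that fixes $E_k$ pointwise and satisfies \eqref{map} with $C_0\le C$. On a square checkerboard, take the reflection in $E_k$. In general, fold $Q$ into the isosceles triangle $K$ erected on $E_k$ in the neighbouring subdomain. In affine coordinates in which $K=\{0\le\xi_2\le\xi_1\le1\}$, the folding is
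\[
\Phi_k(\xi_1,\xi_2)=(\max\{r_1,r_2\},\min\{r_1,r_2\}),\qquad r_i=\dist(\xi_i,2\mathbb Z).
\]
In these coordinates the formula fixes $K$, is $1$-Lipschitz, and maps each triangle of a tiling of the plane isometrically onto $K$. Since $K$ is shape regular and of size comparable to $H$, the set $Q$ meets at most $C$ tiles and \eqref{map} holds.

Put $u_k=u\circ\Phi_k$, or $u_k=0$ if $E_k\subset\partial\Omega$. In either case $u_k=u$ on $E_k$. Let $m$ be the sum of the functions that Lemma \ref{reflect} provides for the maps $\Phi_k$. It satisfies \eqref{m}, and the Lipschitz bound of that lemma holds with this $m$ for every $u_k$.

\medskip\noindent\textbf{Step 2: average.}
On $D$ define
\begin{equation}\label{w}
w=\sum_k\phi_ku_k,\qquad\phi_k=\frac{1/d_k}{\sum_l1/d_l},\qquad d_k=\dist(\cdot,E_k).
\end{equation}
The weights are positive, their sum is one, and
\begin{equation}\label{weights}
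\phi_l\le\frac{d_k}{d_k+d_l}\qquad(k\ne l).
\end{equation}
As $y\to p\in\partial D$, the weights of the sides not containing $p$ tend to zero by \eqref{weights}, while $u_k(y)\to u(p)$ for the sides containing $p$. So $w$ extends continuously to $\overline D$, with $w=u$ on $\partial D$. By the minimality of $u$,
\begin{equation}\label{min}
|u|_{1,D}\le|I_hw|_{1,D}.
\end{equation}

The function $w$ is locally Lipschitz in $D$. Differentiating the identity $\sum_k(w-u_k)/d_k=0$ gives, almost everywhere,
\[
\nabla w=\sum_k\phi_k\nabla u_k+\sum_{k\ne l}\phi_k\phi_l\,(u_l-u_k)\frac{\nabla d_k}{d_k}.
\]
By \eqref{weights} and $|\nabla d_k|\le1$, the $(k,l)$ term has length at most $|u_l-u_k|/(d_k+d_l)$. If $E_k$ and $E_l$ meet, we apply \eqref{angle}. If they do not, then $d_k+d_l\ge\sigma H\ge\sigma|y-z_j|$ for all $j$, and we write $u_l-u_k$ as a sum of consecutive differences. Hence, for almost every $y\in D$,
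\begin{equation}\label{grad}
|\nabla w(y)|\le\max_k|\nabla u_k(y)|+C\sum_j\frac{|u_{j+1}(y)-u_j(y)|}{|y-z_j|}.
\end{equation}

\medskip\noindent\textbf{Step 3: integrate along rays.}
Let $x,y$ be interior points of an element $T\subset\overline D$, and put $m_{j,t}(x)=m(z_j+t(x-z_j))$ for $0<t<1$. The points $z_j+t(y-z_j)$ and $z_j+t(x-z_j)$ lie in $Q$ and are less than $h$ apart. At the first of them, the slope of $u_{j+1}-u_j$ along the segment $[z_j,y]$ is therefore at most $2m_{j,t}(x)$. Since $u_{j+1}(z_j)=u(z_j)=u_j(z_j)$, we get
\[
\frac{|u_{j+1}(y)-u_j(y)|}{|y-z_j|}\le2\int_0^1m_{j,t}(x)\,dt .
\]
Also $|\nabla u_k|\le m(x)$ almost everywhere on $T$. These bounds do not depend on $y$, so \eqref{grad} and \eqref{interp} give
\begin{equation}\label{point}
|\nabla I_hw(x)|\le Cm(x)+C\sum_j\int_0^1m_{j,t}(x)\,dt .
\end{equation}
A change of variables shows that $\|m_{j,t}\|_{0,D}\le t^{-1}\|m\|_{0,Q}$, and trivially $\|m_{j,t}\|_{0,D}\le H\sup_Qm$. By \eqref{m},
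\[
\|m_{j,t}\|_{0,D}\le C\min\Big\{\frac1t,\frac Hh\Big\}|u|_{1,\omega}.
\]
Now take $L^2(D)$ norms in \eqref{point}, using Minkowski's integral inequality. With \eqref{min} this yields
\[
|u|_{1,D}\le C\Big(1+\int_0^1\min\Big\{\frac1t,\frac Hh\Big\}dt\Big)|u|_{1,\omega}\le CL\,|u|_{1,\omega}.\qedhere
\]
\end{proof}

Square the estimate of Lemma \ref{key} and sum over the subdomains of one colour. Their neighbours have the other colour, and each occurs at most $C$ times. Therefore
\begin{equation}\label{compare}
S_R\le C\epsilon L^2S_B,\qquad S_B\le C\epsilon^{-1}L^2S_R .
\end{equation}
In particular $S_R$ and $S_B$ are positive definite, because their sum is.

\begin{theorem}\label{DN}
For a shape-regular red-black partition,
\[
\widetilde S_B\le\widetilde S\le(1+C\epsilon L^2)\widetilde S_B .
\]
Consequently
\[
\kappa(P_{DN}^{-1}\widetilde S)\le1+C\frac{\nu_R}{\nu_B}\Big(1+\log\frac Hh\Big)^2 .
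\]
\end{theorem}

\begin{proof}
By \eqref{compare}, $S_B\le S\le(1+C\epsilon L^2)S_B$. Minimize the three quadratic forms over the values at the cross points, as in \eqref{tilde}.
\end{proof}

\begin{theorem}\label{RR}
Fix any $c_1>0$, and let $\gamma_R\ge C_1\nu_Bh^{-1}$ and $0<\gamma_B\le c_1\nu_RH$. For a shape-regular red-black partition,
\begin{equation}\label{RRbound}
\big(1+C\min\{1,\epsilon L^2\}\big)^{-1}P_{RR}\le G\le(1+C\epsilon L^2)P_{RR},
\end{equation}
where $C$ may depend on $c_1$ but not on $\gamma_R,\gamma_B$. Consequently
\[
\kappa(P_{RR}^{-1}G)\le1+C\frac{\nu_R}{\nu_B}\Big(1+\log\frac Hh\Big)^2 .
\]
\end{theorem}

\begin{proof}
Put $\eta=\epsilon L^2$. The upper bound follows from \eqref{scalar} and \eqref{compare}:
\[
\gamma_R(G-P_{RR})\le S_R\le C\eta S_B\le C\eta\,\gamma_RP_{RR}.
\]
For the lower bound let $u=\mathcal Hg$. The scaled $L^2$ trace inequality on the triangles erected on the sides, followed by Friedrichs' inequality on $\Omega$, gives
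\[
H\langle g,g\rangle\le C\big(\|u\|_{0,\Omega}^2+H^2|u|_{1,\Omega}^2\big)\le C|u|_{1,\Omega}^2 .
\]
Multiplying by $\nu_R$, and using $\epsilon\le1$ and \eqref{compare}, we obtain
\[
\gamma_BI\le C(S_R+\epsilon S_B)\le C\min\{1,\eta\}S .
\]
Adding the two lower bounds in \eqref{scalar} shows that $\gamma_RG\ge S_B+\frac12S_R\ge\frac12S$. Hence, by \eqref{scalar} again,
\[
\gamma_R(P_{RR}-G)\le\gamma_BI\le C\min\{1,\eta\}\,\gamma_RG .
\]
This proves \eqref{RRbound}. Finally, $(1+C\min\{1,\eta\})(1+C\eta)\le1+(2C+C^2)\eta$.
\end{proof}

\begin{remark}
Theorem \ref{DN} is Theorem 4.1 of \cite{NX}. Theorem \ref{RR} contains Theorem 4.2 of \cite{NX}, which states that $cP_{RR}\le G\le C(1+\epsilon L^2)P_{RR}$. It shows in addition that the R-R condition number tends to one as $\epsilon L^2\to0$. This agrees with the single iteration observed at high contrast in \cite[Table 6]{NX}.
\end{remark}

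\begin{remark}
The bounds $CL^2$ of \cite{NX} for the Neumann-Neumann and Dirichlet-Dirichlet methods also follow from \eqref{compare}. Write $M$ for the factor $CL^2$ there. Arguing as in Theorem \ref{DN} for each colour and inverting, we get
\[
\widetilde S^{-1}\le\widetilde S_B^{-1}\le(1+\epsilon M)\widetilde S^{-1},\qquad
\widetilde S^{-1}\le\widetilde S_R^{-1}\le(1+M/\epsilon)\widetilde S^{-1}.
\]
With weights proportional to $\sqrt{\nu_i}$, the inverse of the Neumann-Neumann preconditioner is a multiple of $\widetilde S_B^{-1}+\epsilon\widetilde S_R^{-1}$. This operator lies between $(1+\epsilon)\widetilde S^{-1}$ and $(1+\epsilon)(1+M)\widetilde S^{-1}$, so $\kappa\le1+M$. Replacing $\widetilde S,\widetilde S_B,\widetilde S_R$ by $S_R^{-1}+S_B^{-1},\,S_R^{-1},\,S_B^{-1}$ gives the same bound for the Dirichlet-Dirichlet method, with the two weights exchanged.
\end{remark}

\end{document}
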